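# Optimal Shadow Tomography of Reduced Quantum Processes in Diamond Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced processes describe how a large quantum device acts on a few qubits at a time. Levy, Luo and Clark (arXiv:2110.02965) showed that $O(144^k k\log n/\epsilon^2)$ Pauli experiments determine all $k$-qubit reduced processes of an $n$-qubit channel in the trace norm of the Choi state, an average-case error. We strengthen the guarantee to the worst-case diamond norm and find the optimal exponential rate in three access models. With $M=\binom nk$, the same Pauli estimator needs $O((100^k+24^k\log(M/\delta))/\epsilon^2)$ experiments. With one ancilla per qubit and two-qubit Clifford gates, $O((76^k+18^k\log(M/\delta))/\epsilon^2)$ experiments suffice. For $n\ge 9k$, the terms $100^k/\epsilon^2$ and $76^k/\epsilon^2$ are optimal up to constants among nonadaptive protocols that use the channel once per experiment, without and with ancillas respectively. This allows globally entangled inputs and measurements, and it extends to adaptive protocols when $\epsilon\le c\,5^{-k}$. With collective measurements we reach $16^k/\epsilon^2$, which is optimal, up to a factor polynomial in $k$ and $\log(n/\epsilon\delta)$.

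## I. Introduction

As quantum processors grow, a complete description of their dynamics becomes impossible to measure or store. A feasible substitute is the list of channels that a device induces on its small subsystems. Under locality assumptions, such data can even be assembled into a global model [1].

Classical shadows [2] were brought to this problem by Levy, Luo and Clark [3], and concurrently by Kunjummen et al. [4]. Theorem II.1 of Ref. [3] recovers all reduced $k$-qubit Choi states in trace norm from $O(144^k\log((24n)^{2k}/\delta)/\epsilon^2)$ Pauli experiments. Two refinements follow from other work. Yu's overlapping tomography [5], applied to the Choi state, gives $100^k\log(M/\delta)/\epsilon^2$ in trace norm, which becomes $400^k\log(M/\delta)/\epsilon^2$ in diamond norm. The operator-norm estimates of Ref. [6], combined with an inequality of Oufkir [7], give $144^k\log(4^kM/\delta)/\epsilon^2$ in diamond norm. This is the best diamond-norm bound for Pauli data that we know of. For tomography of a single state, the base $10$ per qubit is known to be optimal among single-qubit measurements [8].

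When there is only one subsystem, so that $n=k$, the problem is settled. Its complexity is $\Theta(64^k/\epsilon^2)$ without quantum memory, where ancillas do not change the base [7,9], and $\Theta(16^k/\epsilon^2)$ with quantum memory [10,11]. The measurements that achieve these rates cannot be performed on overlapping subsystems at once. Dimension-free shadow tomography [12,13] removes that obstacle, but applying it to each Pauli coefficient gives base $32$ in diamond norm.

In this work we show that the optimal bases for learning all reduced processes in diamond norm are $100$, $76$ and $16$, in the models made precise below. In particular, ancillas give an advantage exponential in $k$ once the subsystems overlap.

In Section II we state the three theorems. In Section III we derive consequences for overlaps and for full process tomography. In Section IV we describe the algorithms, and in Section V we list what remains open. The proofs are in Appendices A–C.

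## II. Theoretical Analysis of Reduced Process Tomography

Let $\mathcal E$ be an $n$-qubit channel with Choi matrix $\Lambda=\sum_{ij}|i\rangle\langle j|\otimes\mathcal E(|i\rangle\langle j|)$ and Choi state $\rho_\Lambda=\Lambda/2^n$. *Site* $i$ consists of the $i$-th input qubit and the $i$-th output qubit. Put $d=2^k$ and $M=\binom nk$. For a set $S$ of $k$ sites, the reduced process is
$$\mathcal E_S(\rho)=\operatorname{tr}_{S^c}\mathcal E(\rho\otimes I/2^{n-k}).$$
Its Choi matrix $\Lambda_S$ is $d$ times the marginal of $\rho_\Lambda$ on $S$, and $\operatorname{tr}_{\rm out}\Lambda_S=I$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The letters $c,C$ denote positive absolute constants. The diamond norm of the map with Choi matrix $\Delta$ is
$$\|\Delta\|_\diamond=\max_{\|K\|_F=\|K'\|_F=1}\|(K\otimes I)\Delta(K'\otimes I)\|_1 .$$
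The error in Ref. [3] is $\|\Delta\|_1/d$, the value at $K=K'=I/\sqrt d$. It can be smaller than $\|\Delta\|_\diamond$ by a factor $d$.

**Theorem II.1.** *Let $1\le k\le n$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, all $M$ reduced processes can be estimated to diamond error $\epsilon$ from*

* *$O\big((100^k+24^k\log(M/\delta))/\epsilon^2\big)$ experiments with random Pauli eigenstates as inputs and random Pauli measurements;*
* *$O\big((76^k+18^k\log(M/\delta))/\epsilon^2\big)$ experiments that measure each site of the Choi state in a random two-qubit Clifford basis.*

The first item uses exactly the data and the linear estimator of Ref. [3]. The norm is stronger, the base is smaller, and $\log n$ no longer multiplies the leading term.

For the converse, call a protocol *single-use* if each experiment prepares a state of the input and an ancilla, applies $\mathcal E$ once, and measures everything. It is *ancilla-free* if there is no ancilla. It is *nonadaptive* if its possibly random choice of experiments does not depend on earlier outcomes. States and measurements may be entangled across all qubits.

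**Theorem II.2.** *Let $n\ge 9k$. Suppose a single-use protocol with $N$ experiments has the following property: for every channel and each fixed $S$, it estimates $\Lambda_S/d$ to trace-norm error $\epsilon$ with probability at least $2/3$. Assume either that the protocol is nonadaptive and $\epsilon\le c$, or that $\epsilon\le c\,5^{-k}$. Then*

* *$N=\Omega(76^k/\epsilon^2)$;*
* *$N=\Omega(100^k/\epsilon^2)$ if the protocol is ancilla-free.*

Under these hypotheses, Theorem II.1 is tight up to a constant whenever $\delta\le1/3$ and $\log(M/\delta)\le4^k$. This allows $n$ to be doubly exponential in $k$. In that range, learning every subsystem in diamond norm costs the same as learning one subsystem, named after the experiments, in Choi trace norm.

Quantum memory lowers the base further.

**Theorem II.3.** *Let $1\le k\le n$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, a collective measurement on*
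$$O\!\left(\frac{16^k\,k^3}{\epsilon^2}\,\log^2\frac{2^kM}{\epsilon\delta}\right)$$
*copies of $\rho_\Lambda$ estimates all reduced processes to diamond error $\epsilon$.*

For $\epsilon\le c$, learning one $k$-qubit channel $\Phi$ in diamond norm requires $\Omega(16^k/\epsilon^2)$ queries, even with sequential coherent access [11]. Taking $\mathcal E=\Phi\otimes\mathrm{id}$ shows that the base $16$ is optimal.

## III. Overlaps and Full Processes via the Diamond Bound

A diamond-norm estimate is valid for every input. The list of input and output pairs in Theorem II.2 of Ref. [3] therefore need not be fixed in advance or finite, as long as each pair lives on $k$ qubits.

**Corollary III.1.** *Pauli experiments achieve each of the following with probability at least $1-\delta$.*

1. *With the number of experiments in Theorem II.1, $\operatorname{tr}[O(\mathrm{id}\otimes\mathcal E_S)(\rho)]$ is predicted to error $\epsilon$ for all $S$, all states $\rho$ and all $\|O\|\le1$ simultaneously.*
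2. *An arbitrary $n$-qubit channel is learned to diamond error $\epsilon$ from $O((100^n+24^n\log(1/\delta))/\epsilon^2)$ experiments.*
3. *All states $\Lambda_S/d$ are learned to Frobenius error $\epsilon$ from $O((25^k+7^k\log(M/\delta))/\epsilon^2)$ experiments.*

Items 1 and 2 are immediate from Theorem II.1. Item 3 follows from Lemma A.2 on dividing the bound of Theorem A.4 by $d$. It improves the Frobenius rate $36^k k\log n/\epsilon^2$ of Ref. [3].

## IV. Reconstruction Algorithms

### A. Pauli classical shadows

Measure each qubit of $\rho_\Lambda$ in an independent uniform Pauli basis. Let $a_i$ and $b_i$ be the observed rank-one projectors on the input and output of site $i$, and set
$$h_i=2\,(3a_i-I)\otimes(3b_i-I).$$
As shown in Ref. [3], no ancilla is needed. Preparing uniform Pauli eigenstates $a_i^T$ and measuring the output gives the same distribution, because $9^{-n}\operatorname{tr}[\rho_\Lambda(a\otimes b)]=18^{-n}\operatorname{tr}[\mathcal E(a^T)b]$.

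### B. Pair classical shadows

Measure each site of $\rho_\Lambda$ in an independent uniform two-qubit Clifford basis. If $\pi_i$ is the observed projector, set
$$h_i=2\,(5\pi_i-I).$$
Two-qubit Clifford gates were used experimentally in Ref. [3], without a sample bound. Here every output qubit is paired with its own ancilla.

In both schemes the snapshot $\hat\Lambda_T=\bigotimes_{i\in T}h_i$ has mean $\Lambda_T$ for every set $T$ of sites [2]. The estimate $\bar\Lambda_S$ is the average of $N$ independent snapshots.

### C. Collective measurements

We rearrange each $\Lambda_S$ into a $d\times d^3$ matrix and keep a running estimate of it. In each round, shadow tomography simulates a near-optimal estimator for every subsystem at once, but only for the part of the residual that carries large singular values. Each round divides the bound on the number of large singular values by four, so none are left after $\lfloor k/2\rfloor+1$ rounds. Appendix C gives the details.

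### D. Post-processing

The estimates need not be physical. Replacing each one by a nearest channel in diamond norm at most doubles its error.

## V. Conclusion

We have determined the exponential cost of learning all reduced processes in diamond norm: $100^k$ without ancillas, $76^k$ with ancillas, and $16^k$ with quantum memory.

Three questions remain. First, Theorem II.2 covers adaptive protocols only for $\epsilon\le c\,5^{-k}$, and adaptivity may help at constant accuracy. Second, a term $\log(n/\delta)/\epsilon^2$ is necessary [5], but we do not claim that its coefficients $24^k$ and $18^k$ are optimal. Third, Theorem II.3 is a statement about samples only. We give no efficient circuit for its measurement, and its squared logarithm is inherited from Ref. [12].

## Appendix A: Proofs for Pauli and Pair Shadows

We begin by recalling Bousquet's form of Talagrand's inequality.

**Theorem A.1** [14]. *Let $Y_1,\dots,Y_N$ be i.i.d. centered random vectors in a finite-dimensional normed space. Suppose $\|Y_j\|\le B$, and $\mathbb E f(Y_j)^2\le s^2$ for all real-linear functionals $f$ of norm at most one. Let $Z=\|\sum_jY_j\|$ and $L>0$. With probability at least $1-e^{-L}$,*
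$$Z\le\mathbb EZ+\sqrt{2L(Ns^2+2B\,\mathbb EZ)}+\tfrac13BL\le2\,\mathbb EZ+s\sqrt{2NL}+\tfrac43BL .$$

All our upper bounds are proved in an auxiliary norm. For an operator $\Delta$ on $\mathbb C^d_{\rm in}\otimes\mathbb C^d_{\rm out}$, let $X(\Delta)$ be the $d\times d^3$ matrix with entries
$$X(\Delta)_{i,(b,j,b')}=\sqrt d\,\langle i,b|\Delta|j,b'\rangle .$$
Then $X(\Delta)X(\Delta)^\dagger=d\operatorname{tr}_{\rm out}\Delta\Delta^\dagger$. Define the *row norm* $\|\Delta\|_{\rm r}=\|X(\Delta)\|$. The next lemma is a quadratic variant of the partial-trace bound of Ref. [15].

**Lemma A.2.** *$\|\Delta\|_\diamond\le\|\Delta\|_{\rm r}$ and $\|\Delta\|_F\le\|\Delta\|_{\rm r}$.*

*Proof.* For $\|K\|_F=\|K'\|_F=1$,
$$\|(K\otimes I)\Delta(K'\otimes I)\|_1^2\le\|(K\otimes I)\Delta\|_F^2\,\|K'\otimes I\|_F^2=d\operatorname{tr}\big(K^\dagger K\operatorname{tr}_{\rm out}\Delta\Delta^\dagger\big)\le\|\Delta\|_{\rm r}^2 .$$
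Also $\|\Delta\|_F^2=\operatorname{tr}(\operatorname{tr}_{\rm out}\Delta\Delta^\dagger)\le d\,\|\operatorname{tr}_{\rm out}\Delta\Delta^\dagger\|$. ∎

Set $(V,\kappa)=(100,12)$ for Pauli shadows and $(V,\kappa)=(76,9)$ for pair shadows. In both cases $8\kappa\le V$.

**Lemma A.3.** *For every channel and every $S$, the random matrix $X=X(\hat\Lambda_S)$ satisfies:*

*(i) $\mathbb E XX^\dagger=V^kI$ and $\|X\|^2\le160^k$;*

*(ii) $\mathbb E|u^\dagger Xv|^2\le(2\kappa)^k$ for all unit vectors $u,v$;*

*(iii) $\operatorname{tr}[(\mathbb EX^\dagger X)^2]\le V^{2k}$.*

*Proof.* (i) We have $XX^\dagger=\bigotimes_{i\in S}2\operatorname{tr}_{\rm out}h_i^2$. The identities $(3a-I)^2=(3a-I)+2I$ and $(5\pi-I)^2=3(5\pi-I)+4I$ give
$$2\operatorname{tr}_{\rm out}h^2=\begin{cases}20\operatorname{tr}_{\rm out}h+80I&\text{(Pauli)},\\ 12\operatorname{tr}_{\rm out}h+64I&\text{(pair)}.\end{cases}$$
Trace preservation gives $\mathbb E\bigotimes_{i\in T}\operatorname{tr}_{\rm out}h_i=\operatorname{tr}_{\rm out}\Lambda_T=I$ for all $T\subseteq S$. Expanding the tensor product yields $(20+80)^kI$ and $(12+64)^kI$. Moreover $\operatorname{tr}_{\rm out}h$ is at most $4I$ and $6I$ respectively, so each factor has norm at most $160$.

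(ii) We first show that, whatever the state of the site,
$$\mathbb E|\operatorname{tr}(W^\dagger h)|^2\le\kappa\|W\|_F^2\qquad\text{for all }W. \tag{A1}$$
Since $h$ is Hermitian, it suffices to treat Hermitian $W$.

Bounds of this form multiply, even when the measured systems are entangled. Indeed, let $Q(h)$ be the positive operator $W\mapsto h\operatorname{tr}(hW)$ on Hilbert–Schmidt space, so that (A1) reads $\mathbb EQ(h)\preceq\kappa\,\mathrm{id}$. Measure the systems one after another. Given the earlier bases and outcomes, the next system is in some state and its basis is fresh. Hence
$$\mathbb E\big[Q(h_1\otimes\dots\otimes h_i)\mid\text{past}\big]\preceq\kappa\,Q(h_1\otimes\dots\otimes h_{i-1})\otimes\mathrm{id},$$
and induction applies.

For a Pauli measurement of a qubit with Bloch vector $\vec r$, and $W=oI+\vec w\cdot\vec\sigma$,
$$\mathbb E\big(\operatorname{tr}[W(3a-I)]\big)^2=o^2+2o\,\vec w\cdot\vec r+3|\vec w|^2\le(2+\sqrt2)(o^2+|\vec w|^2)=\tfrac{2+\sqrt2}{2}\|W\|_F^2 .$$
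Two qubits and the prefactor $2$ in $h$ give the constant $(2+\sqrt2)^2<12$.

For a pair in state $\omega$, write $W=oI+W_0$ with $W_0$ traceless and $w=\|W_0\|_F$. Then $\|W_0\|^2\le\frac34w^2$. The second-moment formula for Clifford shadows [2], which follows from the 3-design property, states
$$\mathbb E\big(\operatorname{tr}[W_0(5\pi-I)]\big)^2=\tfrac56\big(w^2+2\operatorname{tr}\omega W_0^2\big).$$
Using $\sqrt3|o|w\le8o^2+\frac3{32}w^2$, we obtain
$$\mathbb E\big(\operatorname{tr}[W(5\pi-I)]\big)^2\le o^2+\sqrt3\,|o|w+\tfrac{25}{12}w^2\le\tfrac94(4o^2+w^2)=\tfrac94\|W\|_F^2 .$$
The prefactor $2$ gives $\kappa=9$. This proves (A1).

Finally, $u^\dagger Xv=\operatorname{tr}(W^\dagger\hat\Lambda_S)$ for some $W$ with $\|W\|_F^2=d$, and (ii) follows.

(iii) Summing (ii) over an orthonormal basis of vectors $u$ gives $\|\mathbb EX^\dagger X\|\le(4\kappa)^k$. By (i), $\operatorname{tr}\mathbb EX^\dagger X=(2V)^k$. The product of these is $(8\kappa V)^k\le V^{2k}$. ∎

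The following is the formal version of Theorem II.1.

**Theorem A.4.** *Let $N\ge5^k$ and $L=\log(M/\delta)$. With probability at least $1-\delta$, for all $S$,*
$$\|\bar\Lambda_S-\Lambda_S\|_{\rm r}\le5\sqrt{\frac{V^k}N}+\sqrt{\frac{2(2\kappa)^kL}N}+\frac{3\cdot13^kL}N .$$

*Proof.* Fix $S$. Let $Y_1,\dots,Y_N$ be independent copies of $Y=X-\mathbb EX$, and let $Z=\|\sum_jY_j\|$. The error to be bounded is $Z/N$. Write
$$\Big(\sum_jY_j\Big)\Big(\sum_jY_j\Big)^\dagger=N\,\mathbb EYY^\dagger+D_1+D_2,$$
where $D_1=\sum_j(Y_jY_j^\dagger-\mathbb EYY^\dagger)$ and $D_2=\sum_{j<l}(Y_jY_l^\dagger+Y_lY_j^\dagger)$.

We have $\mathbb EYY^\dagger\preceq V^kI$ and $\|Y\|^2\le4\cdot160^k$. Since $N\ge5^k$ and $5V\ge320$,
$$\mathbb E\|D_1\|_F^2\le N\,\mathbb E\operatorname{tr}(YY^\dagger)^2\le4N\,160^k(2V)^k\le4N^2V^{2k}.$$
The summands of $D_2$ are orthogonal in $L^2$, and $0\preceq\mathbb EY^\dagger Y\preceq\mathbb EX^\dagger X$. By Lemma A.3(iii),
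$$\mathbb E\|D_2\|_F^2\le2N^2\,\mathbb E\|Y_1Y_2^\dagger\|_F^2=2N^2\operatorname{tr}[(\mathbb EY^\dagger Y)^2]\le2N^2V^{2k}.$$
Therefore $\mathbb EZ^2\le(1+2+\sqrt2)NV^k\le5NV^k$.

Apply Theorem A.1 with $s^2=(2\kappa)^k$ and $B=2\cdot13^k$, and take a union bound over $S$. ∎

Since $13\le2\kappa$ and $\epsilon<1$, Theorem II.1 follows from Theorem A.4 and Lemma A.2.

## Appendix B: Proofs for the Lower Bounds

We use Assouad's method with random signs on Pauli coefficients, as Ref. [8] does for single-qubit measurements of states. Bounding the information in one experiment by a sum of squared Pauli expectations is also a standard idea [16]. The main new step is Lemma B.2, which gives the sharp weighted bound for entangled experiments.

We need two known estimates.

**Theorem B.1.** *Let $A_j$ be Hermitian $D\times D$ matrices and let $z_j$ be independent uniform signs. Put $\sigma^2=\|\sum_jA_j^2\|$ and $v^2=\max_{\|W\|_F=1}\sum_j|\operatorname{tr}A_jW|^2$. Then*

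*(i) $\mathbb E\|\sum_jz_jA_j\|\le\sigma\sqrt{2\log(2D)}$* [17];

*(ii) $\mathbb E\|\sum_jz_jA_j\|\le C\big(\sigma+\sqrt{\sigma v}\,(\log D)^{3/4}\big)$* [18].

Ref. [18] proves (ii) for Gaussian coefficients. Passing to signs costs a factor $\sqrt{\pi/2}$, by Jensen's inequality.

We work on the first $9k$ sites. A *label* is a Pauli string $R=\bigotimes_iR_i$, where $R_i=P_i\otimes Q_i$ acts on the input and output of site $i$. Its weight is $\nu(R)=\prod_i\nu(R_i)$, defined as follows.

* **Ancilla-free case** ($V=100$): $\nu(P\otimes Q)=3^{|P|+|Q|}$, where $|P|=0$ for $P=I$ and $|P|=1$ otherwise.
* **General case** ($V=76$): $\nu(I\otimes I)=1$, and $\nu=5$ on the other fifteen labels.

In both cases the weights of one site sum to $V$.

Draw a set $S\subseteq[9k]$ by including each site independently with probability $1/9$. For $i\in S$ draw $R_i$ independently with probability $\nu(R_i)/V$, and put the identity elsewhere. Let $\beta$ be the law of $R$, and let $\alpha$ be its law conditioned on $|S|=k$.

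**Lemma B.2.** *Let $\tau$ be a state of the $9k$ sites. In the ancilla-free case, assume $\tau=\tau_{\rm in}\otimes\tau_{\rm out}$. Then*
$$\sum_R\beta(R)\,\nu(R)\,(\operatorname{tr}\tau R)^2\le1 .$$

*Proof.* The sum equals $\operatorname{tr}[(\tau\otimes\tau)J^{\otimes9k}]$, where
$$J=\frac89I+\frac1{9V}\sum_{R}\nu(R)^2\,R\otimes R$$
acts on two copies of one site.

In the general case, $\sum_RR\otimes R=4F$, where $F$ swaps the two copies. Thus $J=\frac89I+\frac{100F-24I}{684}$ has eigenvalues $1$ and $484/684$, and the claim follows.

In the ancilla-free case, let $\Pi$ and $\Pi'$ be the singlet projectors on the two input copies and on the two output copies. Then
$$J=\frac89I+\frac{(10I-36\Pi)\otimes(10I-36\Pi')}{900}.$$
Its eigenvalue is $1$, $3/5$ or $41/25$ according as there are zero, one or two singlets. The last value exceeds one, so we must use the statistics of singlets in two copies of a state, which are the shadow enumerators of Ref. [19].

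Measure all the $\Pi$ and $\Pi'$, and let $B$ and $B'$ be the sets of sites with an input singlet and an output singlet. These sets are independent, because $\tau$ is a product. For a set $U$ of sites, the product $|s_U\rangle$ of singlets is maximally entangled between the two copies. Writing $\omega$ for the marginal of $\tau_{\rm in}$ on $U$,
$$\Pr[U\subseteq B]=\langle s_U|\omega\otimes\omega|s_U\rangle\le\langle s_U|\omega\otimes I|s_U\rangle=2^{-|U|}. \tag{B1}$$
The same bound holds for $B'$. Define
$$f(B,B')=\prod_{i\in B'}\Big(\frac9{25}+\frac{32}{25}\mathbf 1[i\in B]\Big).$$
Condition on $B'$, expand the product and apply (B1). This gives
$$\mathbb E[f(B,B')\mid B']\le\Big(\frac9{25}+\frac{16}{25}\Big)^{|B'|}=1 .$$
Likewise $\mathbb Ef(B',B)\le1$. By the Cauchy–Schwarz inequality, the sum in the lemma equals
$$\mathbb E\Big[\big(\tfrac35\big)^{|B\triangle B'|}\big(\tfrac{41}{25}\big)^{|B\cap B'|}\Big]=\mathbb E\sqrt{f(B,B')f(B',B)}\le1 .\qquad∎$$

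**Lemma B.3.** *There is an absolute constant $C_0$ with $\alpha(R)\le C_0\beta(R)$ for all $R$.*

*Proof.* By Bayes' rule, $\alpha(R)=\beta(R)\Pr[|S|=k\mid R]/\Pr[|S|=k]$. Stirling's formula gives $\Pr[|S|=k]\ge c/\sqrt k$.

We may assume that $R$ is nontrivial on $w\le k$ sites, since otherwise $\alpha(R)=0$. Given $R$, the variable $|S|-w$ is binomial with $9k-w\ge8k$ trials and success probability $1/(8V+1)$. Each of its values therefore has probability at most $C/\sqrt k$. ∎

**Proof of Theorem II.2.**

*Step 1: the channels.* For a $k$-subset $S\subseteq[9k]$, let $\mathcal P_S$ be the set of labels supported in $S$ whose output part is not the identity. Let $z=(z_R)$ be independent uniform signs indexed by $\mathcal P=\bigcup_S\mathcal P_S$. For a parameter $\theta>0$, put
$$a_R=\theta\sqrt{\nu(R)/V^k},\qquad H_S(z)=\sum_{R\in\mathcal P_S}z_Ra_RR,\qquad s^2=\sum_{R\in\mathcal P_S}a_R^2 .$$
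The labels with identity output carry a fraction $(10/100)^k$ or $(16/76)^k$ of the total weight. Hence $\frac34\theta^2\le s^2\le\theta^2$.

Apply Theorem B.1(ii) to $H_S$, with $D=4^k$, $\sigma=s$ and $v^2\le4^k\max_Ra_R^2\le(0.36)^k\theta^2$. It gives $\mathbb E\|H_S\|\le\Gamma\theta$ for an absolute constant $\Gamma$. We fix $\theta=30000\,\Gamma\epsilon$.

If the protocol is nonadaptive, let $H=H_S(z)$. Otherwise let $H=\sum_{R\in\mathcal P}z_Ra_RR$, which does not depend on $S$. In the second case, Theorem B.1(i) together with $\binom{9k}k\le(9e)^k$ and $9e<25$ gives $\mathbb E\|H\|\le C5^k\theta$. In both cases, if the constant $c$ in the theorem is small enough, Markov's inequality gives
$$\Pr[\|H\|>\tfrac12]\le\tfrac1{200},\qquad\Pr[\|H_S\|>200\Gamma\theta]\le\tfrac1{200}. \tag{B2}$$

If $\|H\|\le\frac12$, take the channel with Choi state $(I+H)/4^n$, where $H$ is extended by the identity to all $n$ sites. This is a channel because $\operatorname{tr}_{\rm out}H=0$, and its marginal on $S$ is $(I+H_S(z))/4^k$. Otherwise take the completely depolarizing channel. Let $P_{S,z}$ be the law of the protocol's transcript, including its random seed.

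*Step 2: accurate estimates reveal the signs.* Among the sign vectors on $\mathcal P_S$ with $\|H_S(\hat z)\|\le200\Gamma\theta$, choose $\hat z$ so that $(I+H_S(\hat z))/4^k$ is nearest in trace norm to the protocol's estimate. Define the loss
$$\ell=\sum_{R\in\mathcal P_S}a_R^2\,\mathbf 1[\hat z_R\ne z_R]\le s^2 .$$

Suppose the estimate is $\epsilon$-accurate and neither event in (B2) occurs. Then $G=H_S(z)-H_S(\hat z)$ satisfies $\|G\|_1\le2\epsilon\,4^k$ and $\|G\|\le400\Gamma\theta$. Hence $4\ell=4^{-k}\operatorname{tr}G^2\le800\Gamma\theta\epsilon$, so $\ell\le\theta^2/150\le s^2/100$. It follows that, for every $S$,
$$\mathbb E\ell\le\big(\tfrac13+\tfrac1{100}+\tfrac1{100}\big)s^2\le0.36\,s^2. \tag{B3}$$

*Step 3: each experiment carries little information.* An experiment has outcome probabilities $\operatorname{tr}(T_x\Lambda)$ with $T_x\succeq0$. For continuous outcomes, read the sums below as integrals. Without an ancilla, $T_x=\rho^T\otimes E_x$, where $\rho$ is the input and $\{E_x\}$ is the measurement.

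Let $\tau_x=T_x/\operatorname{tr}T_x$, and let $p_0$ be the outcome law for the completely depolarizing channel. For the Choi state $(I+H)/4^n$ with $\|H\|\le\frac12$, outcome $x$ has probability
$$p_0(x)(1+\operatorname{tr}\tau_xH)\ge\tfrac12p_0(x).$$
Define
$$I_R(z)=\mathbb E_{P_{S,z}}\sum_{j=1}^N\sum_xp_0^{(j)}(x)\big(\operatorname{tr}\tau^{(j)}_xR\big)^2,\qquad I_R=\mathbb E_zI_R(z),$$
where the superscript refers to the $j$-th experiment.

These numbers do not depend on $S$. In the nonadaptive case this is because the experiments do not depend on the channel. In the adaptive case it is because the channel does not depend on $S$. Lemmas B.2 and B.3, applied to the marginal of each $\tau_x^{(j)}$ on the first $9k$ sites, give
$$\sum_R\alpha(R)\nu(R)I_R\le C_0N. \tag{B4}$$

Let $z^R$ be $z$ with the sign of $R$ flipped, and suppose $\|H\|\le\frac12$ at both $z$ and $z^R$. The flip changes the probability of $x$ by $\pm2a_Rp_0(x)\operatorname{tr}\tau_xR$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give
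$$\mathrm{KL}(P_{S,z}\,\|\,P_{S,z^R})\le8a_R^2I_R(z).$$
By (B2), the supposition fails with probability at most $1/100$. The inequalities of Pinsker and Jensen then give
$$\Pr[\hat z_R\ne z_R]\ge\tfrac12\big(1-\mathbb E_z\mathrm{TV}(P_{S,z},P_{S,z^R})\big)\ge0.49-a_R\sqrt{I_R}.$$

*Step 4: averaging.* Multiply the last inequality by $a_R^2$, sum over $\mathcal P_S$, and average over uniform $S$. Note that $\Pr_S[R\in\mathcal P_S]\,\nu(R)/V^k\le\alpha(R)$. By (B3), the Cauchy–Schwarz inequality and (B4),
$$0.13\,s^2\le\mathbb E_S\sum_{R\in\mathcal P_S}a_R^3\sqrt{I_R}\le s\Big(\mathbb E_S\sum_{R\in\mathcal P_S}a_R^4I_R\Big)^{1/2}\le s\,\theta^2\sqrt{\frac{C_0N}{V^k}} .$$
Since $s^2\ge\frac34\theta^2$ and $\theta=30000\,\Gamma\epsilon$, we conclude that $N=\Omega(V^k/\epsilon^2)$. ∎

## Appendix C: Proofs for Collective Measurements

We rely on two recent results.

**Theorem C.1** (Ref. [12], Theorem 1.2; see also Ref. [13]). *Let $0\preceq E_1,\dots,E_m\preceq I$ be known operators in any finite dimension, with $m\ge2$. There is a measurement on $O(\log m\,\log(m/\delta))$ copies of an unknown state $\omega$ that estimates every $\operatorname{tr}E_j\omega$ within $1/8$, with probability at least $1-\delta$.*

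**Theorem C.2** (Ref. [20]; Theorem 1.1 of Ref. [21]). *For all $D$ and $t$ there is a channel that maps $\rho^{\otimes t}$ to $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes t}$ for every state $\rho$ on $\mathbb C^D$. Here $\psi\in\mathbb C^D\otimes\mathbb C^D$ is a uniformly random purification of $\rho$.*

We first treat one subsystem. The estimator follows Refs. [10,21], but we need its error in the row norm.

**Lemma C.3.** *For $\eta\in(0,1)$, there is a measurement on $t=O(16^k/\eta^2)$ copies of $\Lambda_S/d$ whose output $\tilde\Lambda_S$ satisfies $\|\tilde\Lambda_S-\Lambda_S\|_{\rm r}\le\eta$ with probability at least $7/8$.*

*Proof.* Apply Theorem C.2 and condition on the purification $\psi\in\mathbb C^m$, where $m=d^4$. Assume $t\ge m$.

Perform Hayashi's measurement [22], whose outcome $\phi$ has density proportional to $|\langle\phi|\psi\rangle|^{2t}$ on the unit sphere. Up to a phase,
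$$\phi=\sqrt{1-x}\,\psi+\sqrt x\,\xi,$$
where $\xi$ is uniform on the unit sphere of $\psi^\perp$ and $x\sim\mathrm{Beta}(m-1,t+1)$ is independent of $\xi$. The mean of $x$ is $\bar x=(m-1)/(m+t)\le\frac12$, and its variance is at most $m/t^2$.

View these vectors as $d^2\times d^2$ matrices, so that $\Lambda_S=d\,\psi\psi^\dagger$. Output $\tilde\Lambda_S=d\,\phi\phi^\dagger/(1-\bar x)$. Then
$$(1-\bar x)(\tilde\Lambda_S-\Lambda_S)=(\bar x-x)\Lambda_S+\sqrt{x(1-x)}\,d(\psi\xi^\dagger+\xi\psi^\dagger)+x\,d\,\xi\xi^\dagger .$$
Diagonalize $\psi^\dagger\psi=\sum_e\lambda_e\,ee^\dagger$, where $\sum_e\lambda_e=1$. Let $[\xi e]$ be the vector $\xi e\in\mathbb C^d\otimes\mathbb C^d$ viewed as a $d\times d$ matrix. From $\operatorname{tr}_{\rm out}\psi\psi^\dagger=I/d$ and $\Lambda_S^2\preceq d\Lambda_S$ we get
$$\|\Lambda_S\|_{\rm r}\le d,\qquad\|d\psi\xi^\dagger\|_{\rm r}^2\le d^2\|\xi\|^2,$$
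$$\|d\xi\xi^\dagger\|_{\rm r}\le d^2\|\xi\|^2,\qquad\|d\xi\psi^\dagger\|_{\rm r}^2\le d^3\sum_e\lambda_e\|[\xi e]\|^2 .$$

Let $g$ be a standard complex Gaussian vector in $\mathbb C^m$, and let $g^\perp$ be its projection onto $\psi^\perp$. For any seminorm $p$, Jensen's inequality gives $(m-1)\,\mathbb Ep(\xi)^2=\mathbb Ep(g^\perp)^2\le\mathbb Ep(g)^2$. An $r\times r$ standard Gaussian matrix has expected squared operator norm $O(r)$. Hence $\mathbb E\|\xi\|^2=O(d^{-2})$ and $\mathbb E\|[\xi e]\|^2=O(d^{-3})$.

Combining these estimates,
$$\mathbb E\|\tilde\Lambda_S-\Lambda_S\|_{\rm r}\le C\Big(\frac{d\sqrt m}t+\sqrt{\frac mt}+\frac mt\Big)\le3C\sqrt{\frac mt}.$$
Markov's inequality completes the proof. ∎

Let $\mathsf s_\lambda$ be the soft-thresholding map, which replaces each singular value $\sigma$ of a matrix by $\max(\sigma-\lambda,0)$.

**Lemma C.4.** *Suppose $Z$ has at most $r$ singular values above $\tau\ge0$, and $\|\tilde Z-Z\|\le\eta$. Then $\|\mathsf s_{\tau+\eta}(\tilde Z)-\mathsf s_{\tau+\eta}(Z)\|_F\le\sqrt{2r}\,\eta$.*

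*Proof.* By Weyl's inequality both thresholded matrices have rank at most $r$, so their difference $G$ has rank at most $2r$. The map $\mathsf s_\lambda$ is the proximal map of $\lambda\|\cdot\|_1$ and is therefore firmly nonexpansive. Thus
$$\|G\|_F^2\le\operatorname{Re}\operatorname{tr}[G^\dagger(\tilde Z-Z)]\le\eta\|G\|_1\le\eta\sqrt{2r}\,\|G\|_F .\qquad∎$$

**Proof of Theorem II.3.** Put $\eta=\epsilon/(7k)$, take $t$ from Lemma C.3, and let $\omega=\rho_\Lambda^{\otimes t}$. We keep known $d\times d^3$ matrices $A_S$, initially zero. We maintain the following invariant for the residuals $Z_S=X(\Lambda_S)-A_S$ after $j$ rounds:

> For every $S$, $\|Z_S\|\le d$, and $Z_S$ has at most $r=d/4^j$ singular values above $\tau=7j\eta$.

The invariant holds for $j=0$. For $j=\lfloor k/2\rfloor+1\le k$ we have $r<1$, so it gives $\|Z_S\|\le\epsilon$. By Lemma A.2, the estimate $X^{-1}(A_S)$ then has diamond error at most $\epsilon$. It remains to carry out one round when $j\le\lfloor k/2\rfloor$, so that $r\ge1$.

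*The measurement.* Define
$$T=\mathsf s_{\tau+\eta}(Z_S),\qquad\tilde T=\mathsf s_{\tau+\eta}\big(X(\tilde\Lambda_S)-A_S\big).$$
Here $\tilde T$ is the random matrix that we would compute if we performed the measurement of Lemma C.3 on subsystem $S$ of one copy of $\omega$. Let $\mathcal G$ be the success event of that lemma. On $\mathcal G$ we have $\|\tilde T\|\le d+1$, and $\|\tilde T-T\|_F^2\le2r\eta^2$ by Lemma C.4.

Index the $2d^4$ real coordinates of these matrices by $q$, and put $\gamma=\eta/(10d^2)$. For every $S$, every $q$ and every $y\in\gamma\mathbb Z\cap[-d-2,d+2]$, the probability $\Pr[\tilde T_q\le y]$ equals $\operatorname{tr}E\omega$ for a known operator $0\preceq E\preceq I$. Use Theorem C.1 on fresh copies of $\omega$ to estimate all these probabilities within $1/8$, with failure probability $\delta/k$. Assume from now on that it succeeds.

*The update.* Let $T'_q$ be the smallest grid point whose estimated probability is at least $1/2$. The lowest grid point has true probability at most $1/8$, and the highest has true probability at least $7/8$. So $T'_q$ exists and is not the lowest grid point. Consequently
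$$\Pr[\tilde T_q\le T_q']\ge\tfrac38,\qquad\Pr[\tilde T_q>T'_q-\gamma]\ge\tfrac38 .$$
Each of these events occurs together with $\mathcal G$ with probability at least $1/4$. Using the first when $T'_q<T_q$ and the second when $T'_q-\gamma>T_q$, we obtain
$$|T'_q-T_q|\le\gamma+2\Big(\mathbb E\big[(\tilde T_q-T_q)^2\,\mathbf 1_{\mathcal G}\big]\Big)^{1/2}.$$
Minkowski's inequality over $q$ gives
$$\|T'-T\|_F\le\gamma\sqrt{2d^4}+2\sqrt{2r}\,\eta\le3\sqrt r\,\eta .$$

Replace $A_S$ by $A_S+T'$. The new residual is $(Z_S-T)+(T-T')$. The first summand has operator norm at most $\tau+\eta\le1$. The second has at most $r/4$ singular values above $6\eta$. By Weyl's inequality, the new residual has at most $r/4$ singular values above $\tau+7\eta$. Its norm is at most $1+3\sqrt d/7\le d$. This restores the invariant.

*The cost.* Each round involves $O(Md^7k/\epsilon)$ operators $E$, and therefore uses $O(\log^2(2^kM/\epsilon\delta))$ copies of $\omega$. Each copy of $\omega$ consists of $t=O(16^kk^2/\epsilon^2)$ Choi states. There are at most $k$ rounds, and all of them succeed with probability at least $1-\delta$. ∎
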